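# How Small Can a Negative Cache Be? Memory versus Re-encoding in Softmax Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual encoders can be trained on the full softmax loss by drawing negatives from a cache of document embeddings, but such a cache grows with both the corpus size $m$ and the embedding dimension. We ask how much memory is needed when the sampler may re-encode $R$ documents per query and must have total variation error at most $\delta$. For embeddings in the unit ball and inverse temperature $\beta$, we construct a cache, using shared randomness, whose leading cost per document is

$$b_\star=\frac{\beta^2}{4\left(\sqrt{\ln(R/\delta)}-\sqrt{\ln(1/\delta)}\right)^2}\ \text{ nats},$$

whatever the corpus size and dimension. The cache also tolerates stale entries.

Our main result is a converse. It is asymptotic, with $R\to\infty$, $\delta\to0$, $\ln\ln(1/\delta)=o(\ln R)$, $m\ge R^2$ and sufficiently high dimension. Suppose that $\beta\gg\ln(m/\delta)$ and that $R$ is below $\beta^2$ by logarithmic factors. Then $b_\star$ is optimal within a factor $2.62$, even among caches that compress documents jointly and re-encode adaptively. If also $\delta=R^{-o(1)}$, the optimal memory is $(1+o(1))\beta^2/(4\ln R)$. For samplers that re-rank a single shortlist, $b_\star$ has the optimal constant without the last two restrictions.

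## 1 Introduction

A dual encoder scores a query against a document by the inner product of their embeddings. An unbiased gradient of its softmax loss needs only one negative document, provided that this document is drawn from the current softmax over the whole corpus. Encoding the corpus at every step is too expensive, so training systems keep stored embeddings and refresh them gradually [1, 2].

Lindgren, Reddi, Guo and Kumar [1] gave this approach a convergence theory. They showed that $T$ steps of SGD retain the usual rate when a fraction of about $T^{-1/4}$ of the cache is refreshed per step. Memory remained an obstacle: their full cache for 8.8 million passages did not fit on their accelerators. They therefore cached a random subset of the corpus, with a bias bound that is exponential in the inverse temperature $\beta$.

This leaves open how much a cache has to remember. The question differs from ordinary vector compression because a forgotten embedding can always be recomputed by a forward pass. The cache only has to tell the sampler where to look. The sampler can also use one recomputed embedding to decide what to recompute next. In the related problem of function inversion, such adaptivity saves a factor in memory that is polynomial in the number of recomputations [18]. We show that for softmax sampling at low temperature, with up to nearly $\beta^2$ recomputations, the saving is only logarithmic, and we find its constant.

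**Main Contributions:**

- We give a cache with leading cost $b_\star$ per document, for every corpus size and dimension, using shared randomness. With probability $1-\delta$ it returns the same document as exact Gumbel-Max sampling (Theorem 2).

- Under standard smoothness assumptions, training with this cache reproduces the entire run of exact softmax SGD with high probability. It refreshes a fraction $O(T^{-1/2})$ of the corpus per step, in addition to the $R$ re-encodings (Theorem 3).

- We prove a lower bound for arbitrary caches with adaptive re-encoding. In the asymptotic regime stated in the abstract, it matches $b_\star$ within a factor $2.62$. It matches the constant when $\ln(1/\delta)$ is much smaller or much larger than $\ln R$ (Theorem 4).

- For shortlist samplers, the constant in $b_\star$ is asymptotically optimal whenever $\beta\gg\ln(m/\delta)$. The lower bound $\beta^2/(4\ln R)$ holds for arbitrarily large corpora as long as $\ln R=o(\beta)$ (Theorem 6).

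## 2 Background

### 2.1 Dual Encoders and the Cross-Entropy Loss

A query has embedding $u=\phi_Q(q;\theta)$, and the documents have embeddings $v_j=\phi_D(z_j;\theta)$ for $j\in[m]$. All embeddings lie in the Euclidean unit ball. For $\beta\ge1$, write

$$f_j=\beta\langle u,v_j\rangle,\qquad Z=\sum_j e^{f_j},\qquad p_j=e^{f_j}/Z.$$

The loss $\mathcal L(\theta)$ is the average of $-\ln p_y$ over training pairs $(q,y)$. We measure memory, entropy and information in nats.

### 2.2 Caches with Re-encoding

A **$(b,R,\delta)$-cache** consists of a builder and a sampler. They share a random string $\omega$, which is independent of the data and is not charged to memory.

The builder maps $(v_1,\dots,v_m)$ to one of at most $e^{mb}$ states. The sampler receives this state and a query embedding $u$, and has its own fresh coins. It makes at most $R$ *probes*, each returning one embedding $v_j$, and outputs an index. For all inputs we require

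$$\mathbb E_\omega\,\mathrm{TV}\big(\mathrm{Law}(\text{output}\mid\omega),\,p\big)\le\delta.$$

The distance is measured conditionally on $\omega$ because a cache is reused for many draws. There is no restriction on computation or on how the state is organized.

A **shortlist sampler** chooses all its probes before seeing any answer and outputs one of the probed indices. This is the usual pattern of retrieving and then re-ranking.

### 2.3 Related Work

Gumbel-Max sampling was combined with nearest neighbor search in [3] and with stale caches in [1]. Later work uses dynamic indexes [4], learned corrections to stale embeddings [5], or Markov chains [6]. The bounds in [6] are exponential in $\beta$. The recent paper [7] studies the round complexity of exact sampling when weights are known up to intervals. Here the stored representation is itself being optimized.

Quantization followed by re-ranking is standard in vector search [8, 9], and LEANN [10] recomputes embeddings to save storage. Standard inner product sketches preserve all $m$ logits of a query to constant accuracy with $O(\beta^2\ln(m/\delta))$ bits per document. The sketching lower bounds in [11, 12] do not allow access to the original vectors. The same is true of the storage bounds for identification and similarity queries in [13, 14]. Our code, which records the position of a well-aligned Gaussian vector, adapts the idea of Hadar and Shayevitz [15].

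Stored advice together with probes is the setting of function inversion [18], which McCauley [21] applied to nearest neighbor search. Yao's lower bound argument [19] loses a factor of $R$, and substantial improvements for function inversion would imply new circuit lower bounds [20]. Golovnev et al. [22] settled the shortlist version of that problem, and the counting in Theorem 6(b) is in the same spirit.

Our adaptive bound uses the interactive data processing inequality of [16, 17] and a selection step modeled on the likelihood encoder [23]. The new step bounds what adaptive probes of *other* documents can reveal about the target document, without losing the factor $R$.

## 3 Compressed Document Cache

We start from the standard sampling identity used in [1].

**Fact 1.** *Let $G_1,\dots,G_m$ be independent standard Gumbel variables. Then $J=\arg\max_j(f_j+G_j)$ has law $p$, and $\Pr[\max_j(f_j+G_j)<a]=\exp(-Ze^{-a})$. Consequently $\nabla f_J-\nabla f_y$ is an unbiased estimate of $\nabla(-\ln p_y)$.*

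Our cache supplies each logit with Gaussian noise of standard deviation at most $\sigma$, at a cost of about $\beta^2/(2\sigma^2)$ nats. In a large corpus some estimates will be very wrong. However, we only need two things. The one true winner must not be badly underestimated, and few other documents may overtake it. The expected number that overtake it is controlled by $\sum_jp_j=1$, so it does not grow with $m$.

---

**Algorithm 1** Compressed Gumbel-Max Sampling

**Parameters:** noise level $\sigma>0$, number of blocks $k$, error $\delta\in(0,1)$, shortlist size $R$.

Let $\kappa=\Pr[\,|\sigma\sqrt k\,N-\beta|\le\frac12\,]$ for $N\sim\mathcal N(0,1)$. For each document, $\omega$ contains $k$ lists of $\lceil\ln(4k/\delta)/\kappa\rceil$ independent standard Gaussian vectors.

**Store**$(j,v)$:

1. Append a coordinate to make $v$ a unit vector. Queries are zero in this coordinate.
2. In list $i$, find the first vector $y_{ji}$ with $|\sigma\sqrt k\,\langle y_{ji},v\rangle-\beta|\le\frac12$. Record its position, or $\bot$ if there is none.

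**Sample**$(u)$:

1. Set $\tilde f_j=(\sigma/\sqrt k)\sum_i\langle u,y_{ji}\rangle$, or $\tilde f_j=-\infty$ if the record of $j$ contains $\bot$.
2. Draw fresh Gumbel variables $G_j$.
3. Re-encode the $R$ documents with the largest $\tilde f_j+G_j$.
4. Among these, return the one with the largest $f_j+G_j$.

---

### 3.1 Theoretical Results

The first result allows the stored vectors $\bar v_j$ to differ from the current embeddings $v_j$.

**Theorem 2.** *Fix $u$, $(v_j)$ and $(\bar v_j)$ in the unit ball, independently of $\omega$, with $\beta|\langle u,\bar v_j-v_j\rangle|\le\Delta$ for all $j$. Put $\bar x=\ln(4/\delta)$ and suppose that*

$$R\ \ge\ 6\bar x\exp\Big(2\Delta+\frac{\sigma^2}{2}+\sigma\sqrt{2\bar x}\Big).\tag{1}$$

*Then Algorithm 1 returns $\arg\max_{j\in[m]}(f_j+G_j)$ with probability at least $1-\delta$. Its memory per document is at most*

$$\frac{(\beta+\frac12)^2}{2\sigma^2}+k\ln\big(8\sigma\sqrt k\,\ln(4k/\delta)\big).\tag{2}$$

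If $a=\ln(R/(6\bar x))-2\Delta$ is positive, we can take $\sigma=\sqrt2(\sqrt{\bar x+a}-\sqrt{\bar x})$. Our asymptotic statements concern sequences of parameters with

$$R\to\infty,\qquad\delta\to0,\qquad\ln\ln(1/\delta)=o(\ln R),\qquad m\ge R^2.\tag{3}$$

Under (3) and $\ln R=o(\beta)$, Theorem 2 with $k=1$ and $\Delta=0$ gives a $(b,R,\delta)$-cache with $b=(1+o(1))b_\star$. If $\delta=R^{-o(1)}$, this is $(1+o(1))\beta^2/(4\ln R)$.

During training, later queries depend on earlier outputs of the cache. This causes no difficulty, because the exact Gumbel-Max winner does not depend on $\omega$. We use assumptions of the kind made in [1].

**Assumption 1.** *The document encoder is $L$-Lipschitz in $\theta$, every score $\langle u,v_j\rangle$ has gradient norm at most $M$, and $\mathcal L$ is $S$-smooth.*

**Theorem 3.** *Under Assumption 1, let $T\ge2$, $\eta=\sqrt{2/(S\beta M^2T)}$ and $\rho=\min\{1,2\eta\beta^2LM\}$. Build the cache at $\theta_0$. At each of $T$ steps, draw a training pair and draw $J$ by Algorithm 1, with parameters satisfying (1) for $\Delta=1$ and $\delta=T^{-2}$. Update $\theta$ by $-\eta(\nabla f_J-\nabla f_y)$, and refresh the $\lceil\rho m\rceil$ oldest records.*

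*With probability at least $1-1/T$, all iterates equal those obtained with exact Gumbel-Max sampling from the current embeddings. Moreover,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le6M\sqrt{\frac{S\beta^3}{T}}+\frac{4\beta^2M^2}{T}.$$

For example, $R=O(\ln T)$ is possible with $O(\beta^2\ln T)$ nats per document. For fixed $\gamma>0$ and large $T$, taking $R=\lceil T^\gamma\rceil$ requires only $O(\beta^2/\ln T+\ln\ln T)$ nats.

### 3.2 Computational Discussion

The $R$ re-encodings are forward passes, so their activations need not be kept. Backpropagation involves only the query, its positive and one negative.

With $k=1$, the lists have length exponential in $b$. Taking $k=\lceil\varepsilon b/\ln b\rceil$ shortens them to $b^{O(1/\varepsilon)}$ and increases memory by a factor $1+O(\varepsilon)$. This assumes that $b$ is large and that $\sigma$ and $\ln(1/\delta)$ are at most polynomial in $b$.

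Independence between documents is used only in the last step of the proof of Theorem 2. If all documents share the same $k$ lists, Markov's inequality gives the same conclusion with the right side of (1) multiplied by $2/\delta$. The lists then take space independent of $m$, and scoring a document takes $k$ table lookups. The leading memory cost is unchanged when $\delta=R^{-o(1)}$.

## 4 Limits of Compression

Algorithm 1 codes documents separately and probes them in one batch. A general cache can do much more. For instance, it can store parities of codes, so that probing some documents unlocks information about others. Our main theorem limits the benefit of all such designs.

**Theorem 4.** *Assume (3). Suppose that $\beta'=\beta-\ln(m/\delta)$ is positive and that*

$$R\,\ln R\,\ln(1/\delta)\,\ln m=o(\beta'^2).\tag{4}$$

*There is an absolute constant $c$ such that, in dimension at least $c\beta^3$, every $(b,R,\delta)$-cache satisfies*

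$$b\ \ge\ (1-o(1))\,\beta'^2\max\left\{\frac1{4\ln R},\ \frac{\ln(1/\delta)}{\ln^2R}\right\}.$$

Suppose $\ln(m/\delta)=o(\beta)$, and put $s=\ln(1/\delta)/\ln R$. The ratio of $b_\star$ to this bound is asymptotically

$$\frac{(\sqrt{1+s}+\sqrt s)^2}{\max\{1,4s\}}\le\frac{3+\sqrt5}{2}<2.62.$$

It tends to one as $s\to0$ and as $s\to\infty$.

The proof reduces the following **planted search problem** to sampling. Partition $[m]$ into known groups of size at least $K$. Let $V_1,\dots,V_m$ be independent and uniform on $\{\pm1\}^d$. Choose a uniform target $J$, and obtain $U$ by flipping each coordinate of $V_J$ independently with probability $(1-r)/2$. The algorithm receives $U$ and the group of $J$. It succeeds if it probes $J$.

**Lemma 5.** *Let $0<r\le1/2$. Suppose a deterministic algorithm has at most $e^{mb}$ cache states, makes $R$ adaptive probes, and fails at planted search with probability at most $\delta$. For every $\varepsilon\in(0,1)$ with $\varepsilon^3K\ge R$,*

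$$\max\Big\{(1-\delta-\varepsilon)\ln\frac{\varepsilon^3K}{R},\ (1-\varepsilon)\ln\frac1\delta\Big\}\le1+\Big(\frac r{1-r}\Big)^2\big(b+3\varepsilon d+2R\ln(m+1)+1\big).$$

The idea is to run the algorithm on about $\varepsilon K/R$ unrelated decoy queries per group. Together these expose only an $O(\varepsilon)$ fraction of the corpus. We show that a real search can be imitated by one of the decoy runs until its likelihood ratio reaches nearly $K/R$. Up to that point it has therefore learned little more than $b$ nats about its target. Each such nat contributes only $r^2$ to the expected log likelihood ratio.

For shortlist samplers, condition (4) is unnecessary.

**Theorem 6.** *Assume (3). In sufficiently high dimension, every $(b,R,\delta)$-cache with a shortlist sampler satisfies the following.*

*(a) If $\ln(m/\delta)=o(\beta)$, then $b\ge(1-o(1))b_\star$.*

*(b) If $\ln R=o(\beta)$, then $b\ge(1-o(1))\beta^2/(4\ln R)$, however large $m$ is.*

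## 5 Conclusion

The memory needed per document in a negative cache can be bounded in terms of the temperature, the accuracy and the re-encoding budget alone. In the regime of Theorem 4, with $\beta\gg\ln(m/\delta)$ and $\delta=R^{-o(1)}$, the optimum is asymptotically $\beta^2/(4\ln R)$ nats. Neither joint compression nor adaptivity improves the constant.

Two cases remain open for adaptive samplers: budgets beyond (4), and the exact constant when $\ln(1/\delta)$ is comparable to $\ln R$. Our lower bounds are worst-case bounds for queries that arrive after the cache is built. They do not constrain training methods that avoid this sampling task. We have not evaluated the algorithm experimentally.

# Appendix

## 6 Proof of Theorems 2 and 3

*Proof of Theorem 2.* Bounding the Gaussian density from below on the acceptance interval gives

$$\kappa\ge\frac{1}{\sigma\sqrt{2\pi k}}\exp\Big(-\frac{(\beta+\frac12)^2}{2\sigma^2k}\Big).$$

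A block has at most $3\ln(4k/\delta)/\kappa$ possible records, including $\bot$. Since $3\sqrt{2\pi}<8$, this proves (2). A given document has a $\bot$ in its record with probability at most $\delta/4$.

The selection of $y_{ji}$ depends only on components parallel to the padded vector $\bar v_j$. Its orthogonal component therefore remains standard Gaussian. When the record has no $\bot$, we have

$$\tilde f_j=f_j+e_j+\sigma_jN_j,\qquad|e_j|\le\Delta+\tfrac12,\qquad0\le\sigma_j\le\sigma,$$

with $N_j$ standard Gaussian. In particular, $\mathbb Ee^{\tilde f_j}\le\exp(f_j+\Delta+\frac12+\sigma^2/2)$.

Let $J$ be the exact winner, which is independent of $\omega$. Each of the following events has probability at most $\delta/4$:

- $f_J+G_J<\ln Z-\ln\bar x$;
- the record of $J$ contains $\bot$;
- $N_J<-\sqrt{2\bar x}$.

Outside these events,

$$\tilde f_J+G_J\ge\zeta:=\ln Z-\ln\bar x-\Delta-\tfrac12-\sigma\sqrt{2\bar x}.$$

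Let $Y$ count the documents with $\tilde f_j+G_j\ge\zeta$. Since $\Pr[G_j\ge a]\le e^{-a}$,

$$\mathbb EY\le\sum_j\mathbb Ee^{\tilde f_j-\zeta}\le e\bar x\exp\Big(2\Delta+\frac{\sigma^2}2+\sigma\sqrt{2\bar x}\Big)\le\frac{eR}6.$$

The indicators in $Y$ are independent, so $\Pr[Y>R]\le\exp((e-1)\mathbb EY-R)\le e^{-R/6}\le\delta/4$. If none of the four events occurs, $J$ is shortlisted and returned. $\square$

*Proof of Theorem 3.* Consider the ideal run, which uses the same training pairs and Gumbel variables but always takes the exact winner. It is independent of $\omega$. Each step moves $\theta$ by at most $2\eta\beta M$, and each record has age at most $\lceil1/\rho\rceil-1$. Thus the staleness condition holds with $\Delta=1$.

At each step, condition on the past of the ideal run and on the current training pair, and apply Theorem 2. By a union bound, with probability at least $1-1/T$ Algorithm 1 returns the exact winner at every step of the ideal run. On this event the two runs agree by induction.

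For the ideal run, Fact 1 and smoothness give

$$\mathbb E\mathcal L(\theta_{t+1})\le\mathbb E\mathcal L(\theta_t)-\eta\,\mathbb E\|\nabla\mathcal L(\theta_t)\|^2+2\eta^2S\beta^2M^2.$$

The loss lies within $2\beta$ of $\ln m$. Summing over $t$ therefore bounds the average squared gradient by $4\beta/(\eta T)+2\eta S\beta^2M^2\le6M\sqrt{S\beta^3/T}$. Since $\|\nabla\mathcal L\|\le2\beta M$, disagreement between the runs adds at most $4\beta^2M^2/T$. $\square$

## 7 Proof of Lemma 5

We use the symmetric strong data processing inequality.

**Fact 7** ([16], building on [17]). *Let $(X_i,U_i)$ be independent pairs of uniform signs, each with correlation $\varrho$. Let $\Pi$ be the transcript of a finite protocol, with private randomness, between a party holding $X$ and a party holding $U$. Then*

$$I(X;U)-I(X;U\mid\Pi)\le\varrho^2I(\Pi;X,U).$$

Write $P$ for this law, and $Q$ for the law of the same protocol on independent inputs. Under $Q$, the inputs remain independent given $\Pi$. The chain rule gives

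$$I_P(X;U)=D(P_{X,U,\Pi}\|Q_{X,U,\Pi})\ge D(P_{X,\Pi}\|Q_{X,\Pi})+I_P(X;U\mid\Pi).$$

Hence

$$D(P_{X,\Pi}\|Q_{X,\Pi})\le\varrho^2I_P(\Pi;X,U).\tag{5}$$

*Proof of Lemma 5.* Let $V=(V_1,\dots,V_m)$, let $C$ be the cache state, and set

$$\tau=R\ln(m+1),\qquad n=\lceil\varepsilon K/R\rceil,\qquad A=\varepsilon^3K/R\ge1.$$

For a fixed target $j$, let $P$ be the planted law. Let $Q$ be the null law, in which the algorithm receives the group of $j$ and an independent uniform $U$. There are at most $m/K$ groups, so

$$\frac1m\sum_jQ[j\text{ is probed}]\le R/K.\tag{6}$$

**Decoys.** For each group, run the algorithm on $n$ independent uniform queries. Let $W$ consist of these queries, the state $C$ and all answers to their probes. The $V_j$ are independent of one another and of the decoy queries. Therefore

$$\frac1m\sum_jI(V_j;W)\le\frac{I(V;W)}m\le b+\frac{nRd}K\le b+2\varepsilon d.\tag{7}$$

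**A stopped protocol.** Fix $j$ and $V$. For a sequence $\pi$ of indices, let $P_V(\pi)$ and $Q_V(\pi)$ be the conditional probabilities that the probes begin with $\pi$. We consider only sequences with $Q_V(\pi)>0$, which include all those with $P_V(\pi)>0$. Put $\Lambda(\pi)=P_V(\pi)/Q_V(\pi)$.

Call $\pi$ *live* if it has length less than $R$, does not contain $j$, and has $\Lambda\le A$ on every prefix, including itself. The empty sequence is live.

Alice holds $V_j$, with the other documents as her private randomness, and Bob holds $U$. Alice sends $C$. Bob runs the algorithm and announces each probe. Alice answers while the announced sequence is live, and otherwise ends the protocol. Let $\Pi$ be the transcript and $\mathbf a$ the final announced sequence. Thus $\mathbf a$ is the longest live prefix followed by one unanswered index.

We have $H(\mathbf a)\le\tau$. Since $U$ is independent of $V$ given $V_j$,

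$$I(\Pi;U\mid V_j)\le I(\Pi;U\mid V)\le\tau.\tag{8}$$

**The divergence is large.** The likelihood ratio of $(V,\Pi)$ is $\Lambda(\mathbf a)$. The transcript determines the set of inputs $U$ consistent with Bob's messages, and the planted probability of this set depends on $V$ only through $V_j$. So $\Lambda(\mathbf a)$ is a function of $(V_j,\Pi)$, and

$$D(P_{V_j,\Pi}\|Q_{V_j,\Pi})=\mathbb E_P\ln\Lambda(\mathbf a).$$

If the unstopped algorithm succeeds, then either $\Lambda(\mathbf a)>A$ or $\mathbf a$ contains $j$. Also,

$$P[j\in\mathbf a,\ \Lambda(\mathbf a)\le A]\le A\,Q[j\text{ is probed}].$$

By (6), the right side averages to at most $\varepsilon^3$. The negative part of $\ln\Lambda(\mathbf a)$ has expectation at most $\mathbb E_P[1/\Lambda(\mathbf a)]\le1$. Consequently,

$$\frac1m\sum_jD(P_{V_j,\Pi}\|Q_{V_j,\Pi})\ge(1-\delta-\varepsilon)\ln A-1.\tag{9}$$

**The decoys imitate the answered probes.** Again fix $j$ and $V$. Let $\nu$ be the planted law of the longest live prefix. Give each live sequence $\pi$ the weight $\nu(\pi)/Q_V(\pi)$, and let $Y$ be the total weight of the live prefixes of one null run. Then $\mathbb EY=1$.

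Write $\pi'\succeq\pi$ if $\pi'$ extends or equals $\pi$. For live $\pi$, we have $\sum_{\pi'\succeq\pi}\nu(\pi')=P_V(\pi)$. Expanding the square gives

$$\mathbb EY^2\le2\sum_{\pi\text{ live}}\frac{\nu(\pi)}{Q_V(\pi)}\sum_{\pi'\succeq\pi}\nu(\pi')=2\sum_{\pi\text{ live}}\nu(\pi)\Lambda(\pi)\le2A.$$

Note that the number of prefixes does not enter this bound.

Let $\hat\nu$ be the average of the weighted prefix measures of the $n$ decoys in the group of $j$, and let $\bar Y$ be its total mass. Then $\mathbb E\hat\nu=\nu$. Draw a sequence from $\hat\nu/\bar Y$, using the empty sequence if $\bar Y=0$. Normalization changes $\hat\nu$ by $|\bar Y-1|$ in $\ell_1$. The law of the drawn sequence therefore has total variation distance from $\nu$ at most

$$\tfrac12\mathbb E|\bar Y-1|\le\sqrt{A/(2n)}\le\varepsilon.$$

We can thus couple the planted run and the decoys, conditionally on $V$, so that with probability at least $1-\varepsilon$ the answered sequence is a prefix of a decoy run. This preserves the laws of $(V,W)$ and of $(V,U,\Pi)$.

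**The information is small.** Let $F$ be a blank symbol when the coupling succeeds, and let $F=V_j$ otherwise. Then $H(F)\le1+\varepsilon d$. On success, $(W,\mathbf a)$ determines $\Pi$. On failure, $F$ determines $V_j$. Hence

$$H(V_j\mid\Pi)\ge H(V_j\mid\Pi,W,\mathbf a,F)=H(V_j\mid W,\mathbf a,F)\ge H(V_j\mid W)-\tau-1-\varepsilon d.$$

Together with (7) and (8), this gives

$$\frac1m\sum_jI_P(\Pi;V_j,U)\le b+3\varepsilon d+2\tau+1.\tag{10}$$

Combining (5), (9) and (10) proves the first bound.

**The bound involving $\ln(1/\delta)$.** Now let Alice answer every probe until Bob names $j$, and let $\Pi$ be this new transcript. Under $Q$ we may take $U$ to be one of the decoys, so that $\Pi$ is a function of $W$. By (7) and the argument for (8), the average of $I_Q(\Pi;V_j,U)$ is at most the right side of (10).

We exchange the roles of $P$ and $Q$ by the correlation shift of [16]. Independently for each coordinate, with probability $r$, give both parties the same public uniform sign. Give the remaining coordinates correlation $\varrho$. The choice $\varrho=0$ produces $P$, and $\varrho=-r/(1-r)$ produces $Q$.

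Apply (5) conditionally on the public information $B$. Since $B\to(V_j,U)\to\Pi$ is a Markov chain,

$$D(Q_\Pi\|P_\Pi)\le\Big(\frac r{1-r}\Big)^2I_Q(\Pi;V_j,U\mid B)\le\Big(\frac r{1-r}\Big)^2I_Q(\Pi;V_j,U).$$

For uniform $j$, the event that $j$ is missed has probability at least $1-\varepsilon$ under $Q$ and at most $\delta$ under $P$. By data processing, the average divergence is at least $(1-\varepsilon)\ln(1/\delta)-\ln2$. This proves the second bound. $\square$

## 8 Proof of Theorem 4

*Proof.* Put $h=\ln R$, $x=\ln(1/\delta)$ and $\lambda=\ln(m/\delta)$. For an integer $2\le K\le R^2$, partition the corpus into groups with sizes between $K$ and $2K$. Consider planted search with

$$r=\frac{\ln K+4}{\beta'},\qquad d=\big\lceil2\beta'^2\ln(4K/\delta)\big\rceil.$$

Condition (4) implies $r\to0$.

Assign unit vectors $c_g$ to the groups, with pairwise inner products at most $1/\lambda$. Random sign vectors show that dimension $O(\lambda^2\ln m)$ suffices. Writing $g(j)$ for the group of $j$, define the unit vectors

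$$v_j=\Big(\sqrt{\tfrac\lambda\beta}\,c_{g(j)},\ \sqrt{\tfrac{\beta'}{\beta d}}\,V_j\Big),\qquad u=\Big(\sqrt{\tfrac\lambda\beta}\,c_{g(J)},\ \sqrt{\tfrac{\beta'}{\beta d}}\,U\Big).$$

Their dimension is $O(\beta^3)$, and $f_j=\lambda\langle c_{g(J)},c_{g(j)}\rangle+\beta'\langle U,V_j\rangle/d$.

By Hoeffding's inequality, except with probability $\delta/2$, the target has logit at least $\lambda+\ln K+3$ and all other members of its group have logit at most $\lambda+1$. The documents outside the group have expected total weight at most $m\exp(1+\beta'^2/(2d))\le e^2m$. Except with probability $\delta/2$, their total weight is therefore at most $2e^{\lambda+2}$. Since $e^3K\ge2eK+2e^2$, we have $p_J\ge1/2$ with probability at least $1-\delta$.

On such an input, Markov's inequality shows that for all but a $4\delta$ fraction of strings $\omega$, the sampler outputs $J$ with probability at least $1/4$. Run it $\lceil4x\rceil$ times with the same cache and probe each output. This solves planted search with

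$$R'=\lceil4x\rceil(R+1)$$

probes and failure probability at most $6\delta$. By averaging, we can fix all the algorithm's randomness.

Apply Lemma 5 with $\varepsilon=(h+x)^{-3}$. By (3) and (4),

$$\ln R'=(1+o(1))h,\quad\ln(1/\varepsilon)=o(h),\quad r^2\varepsilon d=O(1),\quad r^2R'\ln(m+1)=o(h).$$

First take $K=R^2$. The first bound of the lemma gives $r^2b\ge(1-o(1))h$. Since $r=(2+o(1))h/\beta'$, we obtain $b\ge(1-o(1))\beta'^2/(4h)$.

The other term in the theorem matters only when $x\ge h/4$. In that case take $K=\lceil R'/\varepsilon^3\rceil$, which is eventually at most $R^2$. The second bound gives $r^2b\ge(1-o(1))x$. Now $r=(1+o(1))h/\beta'$, so $b\ge(1-o(1))\beta'^2x/h^2$. $\square$

## 9 Proof of Theorem 6

We keep the notation of Section 8, and let $\Phi$ be the standard Gaussian distribution function.

*Proof of (a).* Set

$$w=\sqrt{h+x}-\sqrt x,\qquad K=\max\{\lfloor Re^{w^2}\rfloor,\lceil2hR'\rceil\}.$$

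Eventually $K\le R^2$. Also $\ln K=(1+o(1))(h+w^2)$, and $h+w^2=2w\sqrt{h+x}$.

Use the construction of Section 8 with standard Gaussian $V_j$ and $U=rV_J+\sqrt{1-r^2}\,N$, where $N$ is an independent standard Gaussian vector. In the embeddings, divide these vectors by their norms instead of by $\sqrt d$. Here $\beta'=(1-o(1))\beta$ and $r\to0$.

As $d\to\infty$, the normalized inner products tend to $r$ for the target and to zero for the others. For large $d$, we again have $p_J\ge1/2$ with probability at least $1-\delta$. Repeat the sampler as before, take the union of its shortlists, and fix the randomness. This gives a list of size at most $R'$ that misses $J$ with probability at most $6\delta$. The list is determined by $U$, the group and the state $C$.

Given $j$ and $C$, let $\mathcal U$ be the set of vectors $U$ for which $j$ is listed when its group is queried. By the Neyman–Pearson lemma for Gaussian shifts, the function

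$$v\mapsto\Phi^{-1}\Big(\Pr\big[rv+\sqrt{1-r^2}\,N\in\mathcal U\big]\Big)$$

is $r/\sqrt{1-r^2}$-Lipschitz, unless it is identically infinite. Let $\psi_{j,C}$ be this function clipped to $[-a_0,a_1]$, where $\Phi(-a_0)=hR'/K$ and $\Phi(-a_1)=6x\delta$. Gaussian tail asymptotics give

$$a_0+a_1\ge(1-o(1))\sqrt{2(h+x)}.$$

By Markov's inequality, $\psi_{J,C}(V_J)=a_1$ except with probability $1/x$. For an independent standard Gaussian $V'$, the counting bound (6) and Markov's inequality give $\psi_{J,C}(V')=-a_0$ except with probability $1/h$. The two expectations therefore differ by at least $(1-o(1))(a_0+a_1)$.

The Gaussian transport inequality [24] implies that the mean of a 1-Lipschitz function under a law $\mu$ differs from its standard Gaussian mean by at most $\sqrt{2D(\mu\|\mathcal N(0,I))}$. Apply it conditionally on $(J,C)$. Since $\sum_jI(V_j;C)\le mb$, Jensen's inequality gives

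$$(1-o(1))\sqrt{2(h+x)}\le r\sqrt{2b}.$$

Substituting $r=(2+o(1))w\sqrt{h+x}/\beta$ yields $b\ge(1-o(1))\beta^2/(4w^2)$, as claimed. $\square$

*Proof of (b).* Let $K=\lfloor R^2/h\rfloor$ and $s=\lfloor\beta^2/\ln^2K\rfloor$. Then $m/K\to\infty$ and $s=(1+o(1))\beta^2/(4h^2)$.

Give each document $s$ independent uniform labels $c_{ji}\in[K]$. In $\mathbb R^{sK}$ with basis $(e_{i,c})$, put

$$v_j=s^{-1/2}\sum_{i=1}^se_{i,c_{ji}}.$$

The query is a uniformly chosen basis vector $e_{i,c}$. Documents with $c_{ji}=c$ have logit $\beta/\sqrt s\ge\ln K$, and the others have logit zero.

Fix $\omega$ so that the average total variation error is at most $\delta$. Let $\pi_j(i,c)$ be the probability, given the state $C$, that this query shortlists $j$. Define

$$B_{ji}=\{c:\pi_j(i,c)\ge K/(8m)\}.$$

These sets are determined by $C$. Since $\sum_j\pi_j(i,c)\le R$, their average size is at most $8R$.

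If a query matches at most $2m/K$ documents, each match has $p_j\ge K/(3m)$. Only shortlisted documents can be output, so each match with $c\notin B_{ji}$ contributes at least $K/(5m)$ to the total variation error. By Chebyshev's inequality, a given document shares a given label with more than $2m/K-1$ others with probability $o(1)$. For uniform $(j,i)$, it follows that

$$\Pr[c_{ji}\notin B_{ji}]\le5\delta+o(1)=o(1).$$

Fano's inequality for lists bounds the average of $H(c_{ji}\mid C)$ by $\ln2+\ln(8R+1)+o(\ln K)$. The labels are independent, so

$$mb\ge\sum_{j,i}I(c_{ji};C)\ge ms\big((1-o(1))\ln K-\ln(16R+2)\big)=(1-o(1))\frac{m\beta^2}{4h}.\qquad\square$$
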